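# How much does a stealthy hacker gain? Growth laws for secrecy in remote state estimation with random dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an estimation error can be forced on an eavesdropper that controls the sensor but must stay undetected. A sensor sends local estimates of an unstable linear plant to a remote estimator, which returns acknowledgments (ACKs). All links drop packets independently, and both receivers could track the plant if every estimate were sent. The reference policy may depend on the horizon $T$ and on all past ACKs, but not on the measurements. It must meet a fixed error budget that exceeds the error of transmitting in every slot. The hacker may use any causal policy. If stealth means a bounded advantage for every detector, the largest mean-square error that can be forced on the hacker is $\exp(\Theta(\log^2T))$, even with perfect ACKs. We find the exact constant in the exponent when the ACK loss probability is above an explicit threshold, and bound it within a factor of two otherwise. If stealth means bounded Kullback–Leibler divergence, the answer is $\exp(\Theta(\sqrt T))$ when ACKs can be lost and the eavesdropper's link is at least as good as the estimator's. In all other cases it is $\exp(\Theta(T))$.

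## I. Introduction

Wireless sensors in cyber-physical systems broadcast the state of a process to anyone within range. They also run software that can be replaced. Malware on a sensor holds the sensor's keys and decides when it transmits. What still restrains the malware is that the legitimate receiver watches the traffic.

Confidentiality against a passive listener can be obtained by scheduling. Tsiamis et al. [2] called it perfect secrecy when the user's expected error is bounded and the eavesdropper's is not. They achieved it by withholding packets when the user has the better link. Leong et al. [3] removed that condition with a threshold policy driven by feedback, under which the eavesdropper's expected error grows exponentially. Codes that use ACKs were given in [4]. Eavesdroppers that interfere with ACKs were studied in [5], [6].

Lu, Quevedo, Gupta and Dey [1] introduced an adversary that reprograms the transmission policy, and asked how much information it can gain without being detected. They considered reference policies that depend on the time since the last ACK, with a Kullback–Leibler (KL) constraint on a fixed window of arrivals. In that setting they showed that perfect secrecy survives only if no ACK is ever lost. The gain itself, and the best reference policy, were left to numerical optimization.

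In this paper we answer the question over a horizon $T$. Both players may have unlimited memory, and the detector may use everything it has received. Let $\lambda$, $\lambda_e$ and $\lambda_a$ be the success probabilities of the legitimate, eavesdropping and ACK links. Under the assumptions in the abstract, the error that can be forced on the adversary is as follows.

| Adversary | Links | Logarithm of the error |
|---|---|---|
| Passive | all | $\Theta(T)$ |
| Hacker, bounded KL divergence | $\lambda_a=1$ or $\lambda_e<\lambda$ | $\Theta(T)$ |
| Hacker, bounded KL divergence | $\lambda_a<1$ and $\lambda_e\ge\lambda$ | $\Theta(\sqrt T)$ |
| Hacker, bounded detector advantage | all | $\Theta(\log^2T)$ |

The first two rows adapt arguments of [1]–[3]. The last two are, to our knowledge, new.

Several ingredients come from earlier work. KL stealth is studied in [7], and stealth in terms of a detector's advantage in [8], [9]. The principle that about $\sqrt n$ changes can be hidden among $n$ trials is the square-root law of covert communication [8]. A version for attacks on Markov decision processes appears in [10], which also observes that KL and detection constraints can give different laws. Here the costs are unbounded and the defender chooses the nominal process. Blocking ACKs according to the eavesdropper's receptions was proposed in [6]. Our audit is modeled on the review strategies of repeated games [11].

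The contributions are the following.

- We prove an inequality that limits how sparse the transmissions of any reference policy within budget can be. It shows that one simple family of attacks works against all such policies.
- We construct a reference policy and a counting test that match the attack in order. Together they give the $\log^2T$ law. Its constant is exact under an explicit condition, which holds whenever $\lambda_e\ge\lambda$ and $\lambda_a\le3/4$.
- We prove the $\sqrt T$ law. The lower bound uses a policy that audits its own ACKs, and it holds against every hacker of finite KL divergence.

Section II states the problem. Section III studies reference policies when there is no intrusion. Section IV gives the attacks. Section V gives the reference policies and the two main theorems. Section VI evaluates the constants and Section VII concludes. The longer proofs are in the appendices.

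*Notations:* Logarithms are natural, $L=\log T$, and $\rho(A)$ is the spectral radius. Limits are taken as $T\to\infty$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $T$ or on the policies. Geometric variables take values in $\{1,2,\dots\}$.

## II. Problem formulation

### A. System model

The plant and the sensor obey
$$x_{k+1}=Ax_k+w_k,\qquad y_k=C_yx_k+v_k .$$
The initial state and the white noises are independent and Gaussian, with noise covariances $Q\ge0$ and $R>0$. The pair $(C_y,A)$ is observable and $(A,\sqrt Q)$ is controllable. The sensor computes $\hat x^s_k=\mathbb E[x_k\mid y_0,\dots,y_k]$ with a Kalman filter in steady state, whose error covariance is $\bar P>0$. Both receivers know $\hat x_0^s$.

In slot $k\in\{1,\dots,T\}$ the sensor sends $\hat x_k^s$ if $\nu_k=1$ and is silent if $\nu_k=0$. The channel variables $\gamma_k,\gamma_k^a,\gamma_k^e$ are Bernoulli with means $\lambda,\lambda_a,\lambda_e$. They are independent of each other, over time, and of the plant. We write
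$$z_k=\nu_k\gamma_k,\qquad a_k=z_k\gamma_k^a,\qquad e_k=\nu_k\gamma^e_k$$
for an arrival at the estimator, an ACK at the sensor, and a reception by the adversary. When convenient, we draw the channel variables from i.i.d. lists, one entry per transmission. This does not change the law of the system.

Let $\eta_k$ and $\eta_k^e$ be the holding times since the last reception by the estimator and by the adversary, with $\eta_0=\eta_0^e=0$. Put
$$f(X)=AXA^\top+Q,\qquad h(n)=\operatorname{tr}f^n(\bar P),$$
$$r=\rho(A)^2,\qquad \mu=\lambda\lambda_a,\qquad \beta=-\log(1-\lambda_e).$$
Throughout the paper we assume
$$r>1,\qquad 1-1/r<\lambda,\lambda_e<1,\qquad 0<\lambda_a\le1. \tag{1}$$

### B. Problem setup

A *reference policy* chooses $\nu_k$ as a function of $T$, $k$, a random seed $\xi$ and $a_1,\dots,a_{k-1}$. Without an intrusion, the estimator's averaged expected error covariance is
$$J_l=\frac1T\sum_{k=1}^T\mathbb E\,h(\eta_k).$$
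Transmitting in every slot gives $\mathbb E\,h(\eta_k)\uparrow B_0$, where $B_0=\sum_{j\ge0}\lambda(1-\lambda)^jh(j)<\infty$. We fix a budget $B>B_0$ and call a reference policy *admissible* if $J_l\le B$.

The adversary knows the reference policy and replaces it by a *malicious policy*. This may choose $\nu_k$ from $y_0,\dots,y_k$, the past values of $a$ and $e$, and a seed shared with the adversary. In particular, it may signal the state through the timing of packets. Let $\hat x_k^e$ be the conditional mean of $x_k$ given the seed and the times and contents of the packets overheard so far. Put
$$J_e=\frac1T\sum_{k=1}^T\mathbb E\|x_k-\hat x_k^e\|^2 .$$
If the malicious policy ignores the measurements, then $J_e\le T^{-1}\sum_k\mathbb E\,h(\eta^e_k)$.

Let $\mathcal P_0$ and $\mathcal P_1$ be the laws of the estimator's record $(z_k,z_k\hat x^s_k)_{k\le T}$ without and with the intrusion. We use $\mathbb P_0$ and $\mathbb P_1$ for probabilities in these two situations. We consider two stealth constraints, each with a fixed tolerance:
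$$\mathrm{TV}(\mathcal P_1,\mathcal P_0)\le\epsilon_{tv},\qquad 0<\epsilon_{tv}<1, \tag{2}$$
$$\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\le\epsilon_{kl},\qquad 0<\epsilon_{kl}<\infty. \tag{3}$$
The total variation constraint (2) says that no test has a detection probability exceeding its false-alarm probability by more than $\epsilon_{tv}$. Constraint (3) is that of [1], applied to the whole record.

**Problem 1.** Find the growth in $T$ of
$$V(T)=\sup_{\text{admissible reference policies}}\ \ \inf_{\text{stealthy malicious policies}}J_e .$$
We write $V_{tv}$ under (2) and $V_{kl}$ under (3).

## III. Remote state estimation without an intrusion

We first record the standard properties of $h$.

**Lemma 1.** The function $h$ is nondecreasing, and
$$h(n)\ge r^n/C,\qquad \log h(n)=n\log r+o(n),\qquad h(m+n)\le Ch(m)h(n).$$
For all sufficiently small $\zeta>0$,
$$\sum_nh(n)^{1+\zeta}(1-\lambda)^{(1-\zeta)n}<\infty, \tag{4}$$
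and the same holds with $\lambda_e$ in place of $\lambda$.

*Proof.* See Appendix A. ∎

The adversary is hurt by long windows that contain few transmissions. The budget limits how often such windows occur. To quantify this, let $J$ be geometric with parameter $\mu$ and define
$$\Phi(t)=-\log\mathbb E\,e^{-tJ}=\log\Big(1+\frac{e^t-1}{\mu}\Big),\qquad K(b)=\int_0^1u\,\Phi(b/u)\,du. \tag{5}$$
Both functions are continuous, increasing and concave, and both vanish at zero.

**Proposition 2 (Window inequality).** Fix $b>0$. For $1\le H\le k\le T$ let $N_k=\nu_{k-H+1}+\dots+\nu_k$. Every admissible reference policy satisfies
$$\sum_{k=H}^T\mathbb E_0\,e^{-bN_k}\le CH^2\,T\exp\Big(-2\sqrt{K(b)H\log r}\Big), \tag{6}$$
where $C$ does not depend on $H$.

*Proof.* See Appendix B. ∎

For $b=\beta$, the left side of (6) is $\sum_k\mathbb P_0(\eta^e_k\ge H)$. For $b=2\beta$, it is a sum of squared conditional probabilities of the same events. That sum governs whether a detector can see a hacker who acts only on these events.

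## IV. Stealthy malicious transmission policies

All our attacks have the following form.

**Policy 1** (parameters $H,H',p$). The malware runs a private copy of the reference policy. Let $\hat\nu_k$ be the command of the copy and $\hat a_k$ the ACK bit fed to it.

- *Normal slot*, $\eta^e_{k-1}<H$: set $\nu_k=\hat\nu_k$ and $\hat a_k=a_k$.
- *Escape slot*, $H\le\eta^e_{k-1}<H+H'$: set $\nu_k=\hat\nu_k$ with probability $p$ and $\nu_k=0$ otherwise. Set $\hat a_k=0$.
- *Emergency slot*, $\eta^e_{k-1}\ge H+H'$: set $\nu_k=1$ and $\hat a_k=0$.

### A. Total variation constraint

Define
$$q=\frac{\lambda(1-\lambda_e)}{\lambda+\lambda_e-\lambda\lambda_e},\qquad \frac1{s_*}=\max\Big\{\frac12,\ 1-\frac{\log q}{\log(1-\lambda_a)}\Big\}, \tag{7}$$
with $s_*=1$ if $\lambda_a=1$. The number $q$ is the probability that repeated transmissions reach the estimator strictly before they reach the adversary. We have $1\le s_*\le2$, and $s_*=2$ exactly when $\lambda_a\le1-q^2$.

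**Proposition 3.** Let $c>1/(4K(s_*\beta))$. In Policy 1 take
$$H=\lceil cL^2/\log r\rceil,\qquad H'=\lceil L^{3/2}\rceil,\qquad p=\lambda/(\lambda+\lambda_e-\lambda\lambda_e),$$
except that $H'=0$ if $\lambda_a=1$. Then, uniformly over admissible reference policies,
$$\mathrm{TV}(\mathcal P_1,\mathcal P_0)\to0,\qquad \log J_e\le(c+o(1))L^2 .$$

*Proof.* See Appendix C. ∎

### B. Kullback–Leibler constraint

An emergency slot may produce an arrival that the reference policy forbids. However rare it is, this makes the KL divergence infinite. The next attack only withholds ACKs.

**Proposition 4.** Suppose $\lambda_a<1$ and $\lambda_e\ge\lambda$, and put $\Gamma=\lambda_e/(\lambda_e-\mu)$. In Policy 1 take $H=\lceil\sqrt{T\log\Gamma/\log r}\,\rceil$, $H'=\infty$ and $p=1$. Then, uniformly over admissible reference policies,
$$\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\to0,\qquad \log J_e\le(2+o(1))\sqrt{T\log r\log\Gamma}.$$

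*Proof.* See Appendix D. ∎

## V. Synthesis of the reference policies

We say that the adversary has an *outage of length $H$* if $\eta_k^e\ge H$ for some $k\le T$. An outage causes a large error even when the timing of packets carries information.

**Lemma 5.** Fix a malicious policy and an event $E$ determined by the channel variables. Suppose that, given $E$, an outage of length $H$ has probability at least $\pi$. Then
$$J_e\ge\frac{\mathbb P(E)\,\pi^3\,r^H}{CT^4}.$$

*Proof.* See Appendix E. ∎

We call an arrival sequence $z$ *possible* if it has positive probability under the reference policy.

### A. A ladder of pauses

The budget allows a long pause only if it is rare. The following policy makes many independent runs and lengthens the pauses as the surviving runs become rarer.

**Policy 2** (parameters $M,m,D$ and $D\le n_i<t_i$ for $i\le m$). The horizon begins with $M$ consecutive *runs*, after which the sensor always transmits. A run has $m$ *levels*. Level $i$ consists of $D$ *rounds* of $t_i$ slots, followed by one *flag* slot. Every run starts alive.

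- In a round of a live run, the sensor transmits until it gets an ACK. It then pauses until the round ends.
- The run dies as soon as $n_i$ transmissions in the rounds of level $i$ have produced fewer than $D$ ACKs.
- A flag slot is used if and only if the run is alive. A dead run uses all its other slots.

Under the reference policy, all $m$ flags of a run arrive with probability $p_g$, and $\sum_i(n_i+1)$ transmissions are all missed by the adversary with probability $p_e$, where
$$p_g=\prod_{i=1}^m\lambda\,\mathbb P(\mathrm{Bin}(n_i,\mu)\ge D),\qquad p_e=\prod_{i=1}^m(1-\lambda_e)^{n_i+1}.$$

**Hypothesis test.** Let $Y$ be the number of runs whose flags all arrive. Raise an alarm if $z$ is not possible or if $Y<Mp_g(1-p_e/2)$.

To avoid an outage, the hacker must spoil about $Mp_gp_e$ of the successful runs. The test sees this deficit when $Mp_gp_e^2$ is large.

**Proposition 6.** Let $0<c<1/(4K(2\beta))$. The parameters of Policy 2 can be chosen so that $J_l\le B_0+o(1)$, $\mathbb P_0(\text{alarm})\to0$, and, uniformly over all malicious policies,
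$$\mathbb P_1\big(\text{no alarm and no outage of length }\lceil cL^2/\log r\rceil\big)\to0 .$$

*Proof.* See Appendix F. ∎

**Theorem 7 (The squared-logarithm law).** Assume (1), $B>B_0$ and $0<\epsilon_{tv}<1$. Then
$$\frac1{4K(2\beta)}\le\liminf_{T\to\infty}\frac{\log V_{tv}(T)}{\log^2T}\le\limsup_{T\to\infty}\frac{\log V_{tv}(T)}{\log^2T}\le\frac1{4K(s_*\beta)} .$$
The two bounds differ by a factor of at most $2/s_*\le2$. If $\lambda_a\le1-q^2$, they coincide, and
$$\lim_{T\to\infty}\frac{\log V_{tv}(T)}{\log^2T}=\left[4\int_0^1u\log\Big(1+\frac{(1-\lambda_e)^{-2/u}-1}{\lambda\lambda_a}\Big)du\right]^{-1}. \tag{8}$$

*Proof.* The upper bound is Proposition 3. For the lower bound, use the policy of Proposition 6. Under (2) the alarm has probability at most $\epsilon_{tv}+o(1)$, so the outage has probability at least $1-\epsilon_{tv}-o(1)$. Lemma 5 gives $\log J_e\ge cL^2-O(L)$. Finally, concavity gives $K(2\beta)\le(2/s_*)K(s_*\beta)$. ∎

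If $\lambda_e\ge\lambda$, then $q<1/2$, so (8) holds for all $\lambda_a\le3/4$. The limit does not depend on the plant, the budget or the tolerance.

The constant has a simple reading. Against a passive adversary, the longest outage that can be forced with probability tending to one is $(1+o(1))L^2/(4K(\beta)\log r)$. The upper bound is (6) with $b=\beta$. The lower bound follows from Appendix F with $b=\beta$, which gives $Mp_gp_e\to\infty$. When (8) holds, hacking replaces $\beta$ by $2\beta$. For the length of outages, control of the sensor is then worth exactly as much as a second, independent eavesdropping link.

### B. A policy that audits its acknowledgments

Under (3), the hacker must respect the reference policy even after a very unlikely event. The next policy uses an event that the hacker cannot prevent.

**Policy 3** (parameters $n_0,m,t,d,\delta$). Transmit in the first $n_0$ slots. If any of them is acknowledged, always transmit. Otherwise enter the following *audit*.

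- Run $m$ rounds of $t$ slots. Transmit in the first slot of each round, called the *probe*. Pause for the rest of the round if the probe is acknowledged, and transmit throughout if it is not.
- If fewer than $(\mu-\delta)m$ probes were acknowledged, stay silent for the next $dt$ slots. We call this the *penalty*.
- Transmit in all remaining slots.

**Proposition 8.** There is $c>0$ such that, for all large $T$, some admissible deterministic reference policy has the following property. Every malicious policy with $\mathrm{KL}(\mathcal P_1\|\mathcal P_0)<\infty$ satisfies

- i) $\log J_e\ge c\sqrt T$, if $\lambda_a<1$;
- ii) $\log J_e\ge cT$, if $\lambda_a=1$ or $\lambda_e<\lambda$.

*Proof.* See Appendix G. ∎

**Theorem 9 (The square-root law for the exponent).** Assume (1), $B>B_0$ and $0<\epsilon_{kl}<\infty$. If $\lambda_a<1$ and $\lambda_e\ge\lambda$, then
$$0<\liminf_{T\to\infty}\frac{\log V_{kl}(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{\log V_{kl}(T)}{\sqrt T}\le2\sqrt{\log r\,\log\frac{\lambda_e}{\lambda_e-\lambda\lambda_a}} .$$
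In all other cases $\log V_{kl}(T)=\Theta(T)$.

*Proof.* Combine Propositions 4 and 8. The bound $V_{kl}(T)\le h(T)$ follows by leaving the reference policy unchanged. ∎

Both values tend to infinity for every $\lambda_a>0$, while $J_l\le B$. This does not contradict the impossibility result of [1], which fixes the detection window and restricts the reference policy. Our lower bounds use only the arrival times, so they also hold if the malware rewrites the contents of packets.

The two theorems give guarantees of different kinds. The lower bound of Theorem 7 comes from an outage whose probability stays bounded away from zero. Those of Theorem 9 come from very rare events that dominate the mean-square error.

## VI. Numerical example

For the plant of [1] we have $r=1.69$. With $\lambda=\lambda_e=0.6$ we get $q=2/7$, so (8) applies for $\lambda_a\le45/49\approx0.918$. Evaluating the bounds gives the following rounded values.

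| $\lambda_a$ | $s_*$ | Limiting range of $\log V_{tv}/\log^2T$ | Upper bound on $\limsup\log V_{kl}/\sqrt T$ |
|---|---|---|---|
| 0.5 | 2 | 0.104 | 1.21 |
| 0.9 | 2 | 0.118 | 2.20 |
| 0.95 | 1.72 | 0.119 to 0.136 | 2.51 |
| 1 | 1 | 0.121 to 0.223 | infinite |

Perfect ACKs change the order of $\log V_{kl}$, but they change only the constant in $\log V_{tv}$. These are asymptotic constants, and we do not claim that they are accurate at practical horizons.

## VII. Conclusions

We have found the order of the logarithm of the error that scheduling can force on a stealthy hacker, for all parameters satisfying (1). It is $\log^2T$ when the advantage of every detector is bounded. Under a KL constraint it is $\sqrt T$ or $T$, depending on the links. We have not determined the exact constant in Theorem 7 for $\lambda_a>1-q^2$, or the exact constants in Theorem 9. Channels with memory and reference policies that use the measurements also remain to be studied.

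## Appendix A. Proof of Lemma 1

The map $f$ is monotone. Also $f(\bar P)\ge\bar P$, because $f(\bar P)$ is the prediction covariance. Hence $h$ is nondecreasing. We have
$$f^n(X)=A^nX(A^n)^\top+\sum_{i<n}A^iQ(A^i)^\top .$$
This gives $h(n)\ge\lambda_{\min}(\bar P)\|A^n\|^2\ge\lambda_{\min}(\bar P)r^n$. It also gives $h(m+n)\le\|A^n\|^2h(m)+h(n)\le Ch(m)h(n)$. Gelfand's formula gives $\log h(n)=n\log r+o(n)$. The convergence of the series follows from (1). ∎

## Appendix B. Proof of Proposition 2

Write $K=K(b)$, $G=H\log r$ and $n_*=2\sqrt{KG}/b$. The events $\{N_k>n_*\}$ contribute at most $Te^{-2\sqrt{KG}}$ to (6).

Let $\alpha=\log\frac{1-\mu}{1-\lambda}\ge0$ and $G'=G-\alpha n_*$. Bounded values of $H$ are covered by enlarging $C$, so we may assume $G'\ge0$. Then $\sqrt{G'}\ge\sqrt G-\alpha n_*/\sqrt G\ge\sqrt G-C$.

Put $X_t=\mathbb E_0[r^{\eta_t}\mid\xi,a_1,\dots,a_t]$. The budget and Lemma 1 give $\sum_{t=0}^T\mathbb E_0X_t\le CT$. Given the seed and the ACKs, the unacknowledged transmissions were lost independently, each with probability $e^{-\alpha}$. So if the last $j$ slots up to $t$ contain $n$ transmissions and no ACK, then
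$$X_t\ge r^je^{-\alpha n}. \tag{9}$$

Fix $k$ and $0\le m\le H$. Let $E_{k,m}$ be the event that $N_k\le n_*$ and that $(k-H,k]$ contains exactly $m$ ACKs. On this event, call their times $t_1<\dots<t_m$, and put $t_0=k-H$ and $t_{m+1}=k+1$. The open intervals $(t_i,t_{i+1})$ contain no ACK and have $H-m$ slots in total. By (9),
$$\prod_{i=0}^mX_{t_{i+1}-1}\ge r^{-m}e^{G'}. \tag{10}$$
For $1\le l\le m-1$, let $J_l$ be the number of transmissions in $(t_l,t_{l+1}]$. Define
$$u_l=\frac l{m+1},\qquad \omega_l(j)=\exp\Big(\Phi(b/u_l)-\frac{bj}{u_l}\Big),$$
$$Y_i=X_{t_{i+1}-1}\prod_{l=i+1}^{m-1}\omega_l(J_l),\qquad 0\le i\le m .$$

Extend the policy beyond $T$ by always transmitting. After any fixed slot, the numbers of transmissions needed for successive ACKs are i.i.d. geometric with parameter $\mu$ and independent of the past. Each $\omega_l$ has mean one under this law. Summing over the values $t$ of $t_{i+1}-1$ and dropping the indicators, we get
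$$\mathbb E_0[Y_i;E_{k,m}]\le\sum_{t=k-H}^k\mathbb E_0X_t. \tag{11}$$

The function $\psi(u)=u\Phi(b/u)$ is nondecreasing, because $\Phi$ is concave and $\Phi(0)=0$. Hence $\sum_{l=1}^{m-1}\psi(u_l)\ge(m+1)K-2\Phi(b)$. The factor $\omega_l(J_l)$ occurs in exactly $l$ of the $Y_i$, and $\sum_lJ_l\le N_k$. On $E_{k,m}$, the arithmetic–geometric mean inequality and (10) therefore give
$$\frac1{m+1}\sum_{i=0}^mY_i\ge\frac1r\exp\Big(\frac{G'}{m+1}+(m+1)K-2\Phi(b)-bN_k\Big)\ge\frac1Ce^{2\sqrt{KG}}e^{-bN_k}.$$
Take expectations, apply (11), and sum over $m$ and $k$. Each $\mathbb E_0X_t$ is counted at most $(H+1)^2$ times, which proves (6). ∎

## Appendix C. Proof of Proposition 3

**Error.** If $\eta^e_k\ge H+H'+j$, the last $j$ slots were emergency slots and the adversary missed them all. This has probability at most $(1-\lambda_e)^j$. By Lemma 1,
$$J_e\le\sum_{j\ge0}(1-\lambda_e)^jh(H+H'+j)\le Ch(H+H')=e^{(c+o(1))L^2}.$$

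**Stealth for $\lambda_a=1$.** The attack agrees with the reference policy until $\eta^e$ reaches $H$. By (6) with $b=\beta$, the probability that this happens tends to zero.

**Stealth for $\lambda_a<1$.** Choose $s\in(1,s_*)$ with $c>1/(4K(s\beta))$. By (7),
$$\theta:=1-\lambda+\lambda q^s(1-\lambda_a)^{1-s}<1 .$$
We first treat the attack with $H'=\infty$. We compare the law of $(\xi,(z_k,\hat a_k)_k)$ under it with the law of $(\xi,(z_k,a_k)_k)$ under the reference policy. Regard both as laws on one path space, on which $\hat\nu_k$ is a fixed function of the past. The plant is independent of the path under both laws, so it suffices to bound their total variation distance. Expectations below are under the reference law, and $N_k$ counts commands.

*Step 1: the likelihood ratio.* When $\hat\nu_k=1$, the outcomes $(0,0),(1,0),(1,1)$ have the positive reference probabilities $1-\lambda$, $\lambda(1-\lambda_a)$ and $\mu$. When $\hat\nu_k=0$, the outcome is $(0,0)$ under both laws. So we can define $g_k(j)$ as the density, on paths up to time $k$, of $\mathbb P_1(\,\cdot\,,\eta_k^e=j)$. Put
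$$\Lambda_k=\sum_{j\ge0}g_k(j),\qquad U_k=\sum_{j\ge H}g_k(j).$$
The likelihood ratio $\Lambda_k$ is a martingale with $\Lambda_0=1$.

In a normal slot, the outcome has its reference law and is independent of the adversary's reception. It follows that
$$|\Lambda_k-\Lambda_{k-1}|\le C\hat\nu_kU_{k-1},\qquad g_k(H)=g_{k-H}(0)\,e^{-\beta N_k}\quad(k\ge H). \tag{12}$$
Here $g_{k-H}(0)\le\Lambda_{k-H}$, and it vanishes unless $k=H$ or $\hat\nu_{k-H}=1$.

Consider an escape slot with $\hat\nu_k=1$. Neither receiver gets a packet with probability $1-p(\lambda+\lambda_e-\lambda\lambda_e)=1-\lambda$. Only the estimator gets one with probability $p\lambda(1-\lambda_e)=\lambda q$. Therefore
$$U_k=W_kU_{k-1}+g_k(H), \tag{13}$$
where $W_k$ equals $1$, $q/(1-\lambda_a)$ and $0$ on the three outcomes. Given the past and $\hat\nu_k=1$, the mean of $W_k^s$ is $\theta$.

*Step 2: a moment bound.* Fix $\delta\in(0,1)$. Let $\tau$ be the first $k$ with $|\Lambda_k-1|>\delta$, or $T$ if there is none. Put $\bar g_k=2e^{-\beta N_k}$ if $H\le k\le T$ and either $k=H$ or $\hat\nu_{k-H}=1$. Put $\bar g_k=0$ otherwise. Let $\bar U$ solve (13) with input $\bar g$ and $\bar U_0=0$. Then $U_{k-1}\le\bar U_{k-1}$ for $k\le\tau$.

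Extend the policy beyond $T$ by always transmitting. Let $\sigma_1<\sigma_2<\cdots$ be its command times and $\sigma_0=0$. Set
$$F_n=\sum_{\sigma_n\le k<\sigma_{n+1}}\bar g_k,\qquad Z_n=\bar U_{\sigma_{n+1}-1}.$$
A nonzero term of $F_n$ has $k-H\le\sigma_n$, so there are at most $H+1$ such terms. Moreover $Z_0=F_0$ and $Z_n=W_{\sigma_n}Z_{n-1}+F_n$, with $W_{\sigma_n}$ independent of $Z_{n-1}$.

Use the norm $\|Z\|=(\sum_{n=0}^T\mathbb EZ_n^s)^{1/s}$. Minkowski's inequality gives $\|Z\|\le\theta^{1/s}\|Z\|+\|F\|$. Hence, by (6) with $b=s\beta$,
$$\|Z\|^s\le C\|F\|^s\le CH\sum_{k=H}^T\mathbb E\,e^{-s\beta N_k}\le CH^3\,T^{1-2\sqrt{cK(s\beta)}}\to0 .$$
The von Bahr–Esseen inequality [12] states that $\mathbb E|\sum d_k|^s\le2\sum\mathbb E|d_k|^s$ for martingale differences $d_k$ and $1\le s\le2$. With (12), it gives $\mathbb E|\Lambda_\tau-1|^s\le C\|Z\|^s$. The total variation distance is therefore
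$$\mathbb E(1-\Lambda_T)^+\le\delta+\mathbb P_0(|\Lambda_\tau-1|>\delta)\le\delta+o(1).$$
Since $\delta$ is arbitrary, it tends to zero.

*Step 3: emergency slots.* An emergency slot can occur only after $H'$ consecutive slots with $\hat a=0$. Let $n=\lceil L^{5/4}\rceil$, and distinguish windows with more than $n$ commands from the others. By (9) and Markov's inequality, the reference probability that some window of $H'$ slots has no ACK is at most
$$T(1-\mu)^n+CTr^{-H'}e^{\alpha n}\to0 .$$
By Step 2, this probability also tends to zero under the attack with $H'=\infty$. The two attacks can be coupled to agree until the first emergency slot. This completes the proof. ∎

## Appendix D. Proof of Proposition 4

**Stealth.** Compare the law of $(\xi,(z_k,\hat a_k,e_k)_k)$ under the attack with that of $(\xi,(z_k,a_k,e_k)_k)$ under the reference policy. The conditional laws of slot $k$ agree unless it is an escape slot with a transmission. In that case their divergence is $-\lambda\log(1-\lambda_a)$. The two systems agree until $\eta^e$ first reaches $H$. The chain rule, data processing and (6) give
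$$\mathrm{KL}(\mathcal P_1\|\mathcal P_0)\le CT\sum_{k=H}^T\mathbb E_0e^{-\beta N_k}\le CH^2T^2e^{-2\sqrt{K(\beta)H\log r}}\to0 .$$

**A density bound.** Fix $\xi$ and a word $(\hat a_1,\dots,\hat a_j)$. These fix the schedule up to time $j$. Given also the variables $\gamma^e$, the number $n$ of transmissions in escape slots is determined. The probability of the word under the attack is at most $(1-\mu)^{-n}$ times its reference probability.

Now average over $\gamma^e$ with the schedule fixed. There are at most $T/H$ stretches of escape slots, and each ends at its first overheard transmission. A geometric variable $J'$ with parameter $\lambda_e>\mu$ satisfies $\mathbb E(1-\mu)^{-J'}=\Gamma$. Successive conditioning gives $\mathbb E(1-\mu)^{-n}\le\Gamma^{T/H}$. Thus the law of $(\xi,\hat a_1,\dots,\hat a_j)$ has density at most $\Gamma^{T/H}$ with respect to its reference law.

**Error.** For $j\le k$, let $N(j,k)$ be the number of transmissions that the reference policy makes in $(j,k]$ if it is fed no ACK after time $j$. This is a function of $(\xi,\hat a_1,\dots,\hat a_j)$. The event $\eta_k^e=H+k-j$ requires that $\eta_j^e=H$ and that the adversary miss all these transmissions. Since $\lambda_e\ge\lambda$,
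$$\mathbb P_1(\eta_k^e=H+k-j)\le\mathbb E_1(1-\lambda_e)^{N(j,k)}\le\Gamma^{T/H}\,\mathbb E_0(1-\lambda)^{N(j,k)} .$$
The last expectation equals $\mathbb P_0(\eta_k\ge k-j)$, which is at most $\mathbb E_0h(\eta_k)/h(k-j)$. Multiply by $h(H+k-j)\le Ch(H)h(k-j)$, sum over $j$, and average over $k$. We obtain
$$J_e\le h(H)\big(1+CBT\,\Gamma^{T/H}\big).$$
So $\log J_e\le H\log r+(T/H)\log\Gamma+o(\sqrt T)$, which is the claim. ∎

## Appendix E. Proof of Lemma 5

Choose $k$ with $\mathbb P_1(\eta_k^e\ge H\mid E)\ge\pi/T$. Let $\mathcal G$ be generated by $y_0,\dots,y_{k-H}$, the seed and all channel variables. Evaluate the adversary's estimator on its observations up to time $k-H$, followed by $H$ empty slots. The result $\tilde x$ is $\mathcal G$-measurable and equals $\hat x^e_k$ on $\{\eta_k^e\ge H\}$.

Given $\mathcal G$, the state $x_k$ is Gaussian with covariance $f^H(\bar P)$. The largest eigenvalue $\sigma^2$ of this matrix is at least $r^H/C$. Bounding the Gaussian density along the corresponding eigenvector gives
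$$\mathbb P_1\Big(\|x_k-\tilde x\|\le\frac{\sigma\pi}{2T}\,\Big|\,\mathcal G\Big)\le\frac\pi{2T}.$$
Since $E\in\mathcal G$, we have $\|x_k-\hat x_k^e\|>\sigma\pi/(2T)$ with probability at least $\mathbb P(E)\pi/(2T)$. The $k$th term of $J_e$ alone gives the bound. ∎

## Appendix F. Proof of Proposition 6

**Parameters.** Let $b=2\beta$. Fix an integer $D$ and $\delta\in(0,1)$. Constants in this appendix may depend on them. Let $S$ be a sum of $D$ independent geometric variables with parameter $\mu$. Put $\bar n=\lceil2D/\mu\rceil$ and
$$I(n)=-\log\mathbb P(S\le n),\qquad \varphi(u)=\min_{D\le n\le\bar n}\{bn+uI(n)\},\qquad K_D=\int_0^1\varphi(u)\,du .$$
Let $n(u)$ be the smallest minimizer. It is piecewise constant, and $\varphi'(u)=I(n(u))$ except at finitely many points.

Markov's inequality gives $\mathbb P(S\le\bar n)\ge1/2$. Therefore
$$e^{-D\Phi(b/u)}=\mathbb E\,e^{-bS/u}\le\sum_{n=D}^{\bar n}e^{-I(n)-bn/u}+e^{-b\bar n/u}\le(\bar n+2)e^{-\varphi(u)/u},$$
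and so
$$K_D\le DK(b)+\log(\bar n+2). \tag{14}$$

With $c_0=1+b-\log\lambda$, choose
$$m=\Big\lfloor\frac L{2(K_D+c_0)}\Big\rfloor,\qquad n_i=n(i/m),\qquad I_i=I(n_i),$$
$$M=\Big\lceil\exp\Big(mc_0+\sum_{i=1}^m(bn_i+I_i)\Big)\Big\rceil,$$
$$\ell_i=L-\log M+\sum_{l<i}I_l,\qquad t_i=\Big\lfloor\frac{(1-\delta)\ell_i}{\log r}\Big\rfloor .$$
Under the reference policy, the expected number of runs alive at the start of level $i$ is $Te^{-\ell_i}$. Since $p_g=\prod_i\lambda e^{-I_i}$, we also have
$$Mp_gp_e^2\ge e^m. \tag{15}$$

Riemann sums and integration by parts give
$$\frac1m\sum_i(bn_i+I_i)\to\int_0^1\big(\varphi+(1-u)\varphi'\big)du=2K_D-bD .$$
It follows that
$$\frac{\ell_1}L\to\frac{bD+c_0}{2(K_D+c_0)}>0. \tag{16}$$
Also $\ell_1\le\ell_i\le L$. Hence a run has $O(L^2)$ slots, and for large $T$ the $M=Te^{-\ell_1}$ runs fit in the horizon and $t_i>\bar n$. Finally,
$$\sum_i\ell_i=mL-m^2c_0-m\sum_i\varphi(i/m)+O(m)=\frac{(1+o(1))L^2}{4(K_D+c_0)} .$$
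The length of a run is at least $D\sum_it_i$. By (14), we can fix $D$ large and $\delta$ small so that this exceeds $\lceil cL^2/\log r\rceil$ for all large $T$.

**Budget.** With the convention $z_0=1$,
$$TJ_l\le\sum_{k=0}^T\sum_{j=0}^{T-k}h(j)\,\mathbb P_0\big(z_k=1,\text{ no arrival in }(k,k+j]\big).$$
No ACK occurs strictly between two consecutive arrivals. So after an arrival at $k$, and until the next one, the sensor is silent only in flag slots and in a pause starting at $k+1$. For large $T$, any $j$ consecutive slots contain at most $1+\zeta j$ flag slots. We split the sum into four parts and use (4).

- An arrival that starts a pause in level $i$ contributes at most $Ct_ih(t_i)$. The expected number of these arrivals is at most $DTe^{-\ell_i}$. Their total is at most $Te^{-\delta\ell_1+o(L)}$, which is $o(T)$ by (16).
- Terms with $k\ge1$, no pause, and no flag slot in $(k,k+j]$ have probability at most $\lambda(1-\lambda)^j$. Their total is at most $B_0T$.
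- For each $j$, at most $jMm$ windows contain a flag slot. Those without a pause contribute $O(Mm)=o(T)$.
- The terms with $k=0$ contribute $O(1)$.

Thus $J_l\le B_0+o(1)$.

**False alarms.** Under the reference policy, $Y$ is binomial with parameters $M$ and $p_g$. Chebyshev's inequality and (15) give $\mathbb P_0(\text{alarm})\le4e^{-m}$.

**Few flags can be forged.** Number the slots of each round from $1$. Under the reference policy, the arrival of the flag of level $i$ implies the following.

> (V) Every round of the level contains an arrival, and the positions of the last arrivals of the $D$ rounds sum to at most $n_i$.

Fix a malicious policy. Call a level *safe* if every round contains an ACK and the positions of the last *transmissions* of its rounds sum to at most $n_i$. An empty round has position zero. We now define *risks*, each of which makes $z$ impossible with conditional probability at least a constant $p_0>0$.

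Suppose $\lambda_a<1$. A risk is the transmission of the flag of an unsafe level. Condition on everything the sensor knows at that moment and on all outcomes in earlier levels. The unacknowledged transmissions of the level have then arrived independently, each with probability $\kappa=\lambda(1-\lambda_a)/(1-\mu)\in(0,1)$. There are two cases.

- The positions of the last transmissions sum to more than $n_i$. Then (V) fails if they all arrived, which has probability at least $\kappa^D$.
- Otherwise some round has no ACK and at most $\bar n$ transmissions. Then (V) fails if they were all lost, which has probability at least $(1-\kappa)^{\bar n}$.

The flag arrives independently, so we may take $p_0=\lambda\min\{\kappa^D,(1-\kappa)^{\bar n}\}$.

Suppose $\lambda_a=1$, so that $a=z$. A risk is a transmission in a slot where the reference policy, fed with the actual ACKs, is silent. It arrives with probability $p_0=\lambda$, and then $z$ is impossible. If $z$ is possible and a flag arrives, the reference policy is alive at that flag. The level is then safe unless it contains a risk.

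Let $Z$ be the number of risks. In both cases, successive conditioning gives
$$\mathbb P_1(Z\ge j,\ z\text{ possible})\le(1-p_0)^j. \tag{17}$$
Moreover, if $z$ is possible, at most $Z$ of the runs counted by $Y$ contain an unsafe level.

**Avoiding an outage lowers the count.** Give each level of each run its own list of channel outcomes for the transmissions in its rounds, and one more outcome for its flag. Call a run *good* if, for every level $i$, the first $n_i$ entries contain at least $D$ ACKs and the flag entry has $\gamma=1$. Call a good run *blind* if, for every $i$, these $n_i+1$ entries all have $\gamma^e=0$. These properties do not depend on the policy. The number $Y'$ of good runs that are not blind is binomial with parameters $M$ and $p_g(1-p_e)$.

A safe level uses at most $n_i$ entries of its list, and at least $D$ of them are ACKs. So a counted run whose levels are all safe is good. If it is also blind, the adversary receives nothing during the whole run. Therefore, if $z$ is possible and there is no outage of the stated length, then $Y\le Y'+Z$.

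If in addition there is no alarm, then $Z\ge Mp_gp_e/4$ or $Y'\ge\mathbb EY'+Mp_gp_e/4$. By (15), (17) and Chebyshev's inequality, the probability in the proposition is at most
$$(1-p_0)^{e^m/4}+16e^{-m}\to0 . \qquad ∎$$

## Appendix G. Proof of Proposition 8

Finite divergence implies that $z$ is almost surely possible. Write $\zeta'=\zeta/(1+\zeta)$, with $\zeta$ as in (4).

**Part i).** We use Policy 3. Choose an integer $C_0$ with $r(1-\mu)^{\zeta'C_0}<1$, and then an integer $d$ with $r^d(1-\mu)^{C_0}>1$. Put
$$\delta=\frac{(\mu(1-\lambda_e))^d}{4d}.$$
Choose a multiple $C_1$ of $d$ with $2\zeta'\delta^2C_1>(d+1)\log r$. Let $n_0=C_0t$ and $m=C_1t$, where $t$ is the largest integer with $n_0+mt+dt\le T$. Then $t=\Theta(\sqrt T)$.

*Budget.* If the audit is not entered, the sensor always transmits, and this contributes at most $B_0$ to $J_l$. Let $\eta'_k$ be the number of transmissions since the last arrival. Then $\eta_k\le\eta_k'+t$ without the penalty, and $\eta_k\le\eta'_k+(d+1)t$ with it. A union bound gives $\mathbb P_0(\eta'_k\ge j)\le T(1-\lambda)^j$, so $\mathbb E_0h(\eta_k')^{1+\zeta}\le CT$.

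The audit has probability $(1-\mu)^{n_0}$. By Hoeffding's inequality, the penalty has probability at most $e^{-2\delta^2m}$. Hölder's inequality and Lemma 1 now give
$$\mathbb E_0[h(\eta_k);\text{audit}]\le CT\Big(h(t)(1-\mu)^{\zeta'n_0}+h((d+1)t)\,e^{-2\zeta'\delta^2m}\Big)\to0 .$$
The policy is therefore admissible for large $T$.

*Outage.* Index the channel variables by slots, and split the rounds into $m/d$ groups of $d$ consecutive rounds. Call a group *blind* if $\gamma\gamma^a=1$ and $\gamma^e=0$ in all its probe slots. Let $E$ be the event that

- $\gamma\gamma^a=0$ in the first $n_0$ slots;
- $\gamma\gamma^a=1$ in at most $(\mu+\delta)m$ probe slots;
- at least $3\delta m$ groups are blind.

The expected number of blind groups is $4\delta m$. By the law of large numbers, $\mathbb P(E)\ge\frac12(1-\mu)^{n_0}$ for large $T$.

We claim that on $E$ there is almost surely an outage of length $dt$. Call a round *clean* if its probe is acknowledged and it has no other transmission. If all rounds of some blind group are clean, the claim holds. Otherwise every blind group has a round that is not clean, and so at most $(\mu-2\delta)m$ rounds are clean.

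In this second case, condition on the entire history of the hacked sensor. Since $0<\lambda,\lambda_a<1$, every sequence $z'$ with $a\le z'\le\nu$ has positive conditional probability of being the arrival sequence. So almost surely every such $z'$ is possible. Take $z'=a$ in the first $n_0$ slots and in the probe slots, and $z'=\nu$ elsewhere.

Consider any execution of the reference policy that produces $z'$. It enters the audit, because $z'$ vanishes in the first $n_0$ slots. It can have an acknowledged probe only in a round where $z'$ reads $(1,0,\dots,0)$, and such rounds are clean. So the execution incurs the penalty. Hence $z'=\nu$ vanishes in the $dt$ penalty slots, and the claim follows.

Lemma 5 now gives $J_e\ge\big(r^d(1-\mu)^{C_0}\big)^t/(CT^4)$, which proves i).

**Part ii).** Keep the first step of Policy 3, with $n_0$ a constant, and replace the audit as follows.

- If $\lambda_e<\lambda$, transmit only in a fixed periodic set of slots. Choose its density $\varrho<1$ so that $(1-\lambda)^\varrho r<1<(1-\lambda_e)^\varrho r$.
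- If $\lambda_a=1$, use the threshold policy of [1], [3]: pause for $t$ slots after each ACK and transmit otherwise. Fix $t$ with $r^{t+1}\mu(1-\lambda_e)>1$.

Then $\mathbb P_0(\eta_k\ge j)$ is at most $C(1-\lambda)^{\varrho j}$ in the first case and $(1-\lambda)^{j-t}$ in the second. After decreasing $\zeta$ if necessary, $\mathbb E_0h(\eta_k)^{1+\zeta}$ is bounded uniformly in $k$ and $n_0$. Hölder's inequality gives $J_l\le B_0+C(1-\mu)^{\zeta'n_0}$, which is at most $B$ for a large constant $n_0$.

Suppose $\gamma=0$ in the first $n_0$ slots. A hacker of finite divergence then almost surely makes no later transmission outside the periodic set, or in a pause, respectively. Such a transmission would arrive with probability $\lambda$ and make $z$ impossible.

Let $E$ require $\gamma=0$ in the first $n_0$ slots. In the first case, let it also require $\gamma^e=0$ in all later slots of the periodic set. In the second, let it also require that the first $\lceil T/(t+1)\rceil$ entries in the list for later transmissions have $\gamma\gamma^a=1$ and $\gamma^e=0$. On $E$ there is an outage of length $T-n_0$. By the choice of $\varrho$ or $t$, the product $\mathbb P(E)r^T$ grows exponentially, and Lemma 5 proves ii). ∎

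Against a passive adversary, the second construction works for every $\lambda_a>0$. This gives the first row of the table in Section I.
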